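\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mA}{{\bs A}}
\newcommand{\mB}{{\bs B}}
\newcommand{\mG}{{\bs G}}
\newcommand{\mH}{{\bs H}}
\newcommand{\mI}{{\bs I}}
\newcommand{\mK}{{\bs K}}
\newcommand{\mM}{{\bs M}}
\newcommand{\mQ}{{\bs Q}}
\newcommand{\mR}{{\bs R}}
\newcommand{\mS}{{\bs S}}
\newcommand{\mX}{{\bs X}}
\newcommand{\mY}{{\bs Y}}
\newcommand{\mPhi}{{\bs \Phi}}
\newcommand{\mPi}{{\bs \Pi}}
\newcommand{\bA}{\bs{\mathcal A}}
\newcommand{\vv}{{\bs v}}
\newcommand{\vw}{{\bs w}}
\newcommand{\vx}{{\bs x}}
\newcommand{\vz}{{\bs z}}
\newcommand{\vxi}{{\bs \xi}}
\newcommand{\vpsi}{{\bs \psi}}
\newcommand{\tw}{\widetilde{\bs w}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
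\newcommand{\tr}{\mathrm{tr}}
\newcommand{\stmt}[1]{\medskip\noindent\textit{#1}}
\newcommand{\pf}{\smallskip\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Moment Stability and Transient Analysis of Long-Memory Diffusion RLS for Gaussian Inputs: The Critical Order Is the Girth of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Performance models of the diffusion RLS (DRLS) algorithm, in which nodes exchange only their estimates, replace sample correlation matrices by deterministic ones. We analyze the algorithm without this approximation, for uniformly nondegenerate Gaussian inputs that may be colored, nonstationary and fed through a tapped delay line. Let $g$ be the length of the shortest directed cycle of the network, self-loops excluded. If the deterministic mean model is exponentially stable, each moment of order $p\le g$ of the weight error is bounded once the forgetting factor is close enough to one. If the filter length is at least three, each moment of order $p>g$ diverges superexponentially, for every forgetting factor. Under these conditions, DRLS over an undirected network is thus mean-square stable, and no higher moment is bounded. For a stable model, a nonzero initial error and a regularization of the order of the memory length, we also prove that the transient mean-square model of Gao, Chen and Richard has a relative error that vanishes, uniformly in time, as the forgetting factor tends to one. We verify the stability condition for pulsed and sinusoidal input powers of any period, when the powers of the combination matrix converge.
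\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of adaptive filters estimate a common parameter vector by alternating local updates with exchanges between neighbors~\cite{Sayed2014}. RLS updates are attractive when the inputs are colored. In the cheapest form of the diffusion RLS (DRLS) algorithm, each node keeps its own correlation matrix and transmits only its estimate. This form is the subject of the present paper.

A DRLS algorithm was introduced in~\cite{Cattivelli2008}, together with a steady-state analysis. Bias-compensated, partial-diffusion and robust variants were studied in~\cite{Bertrand2011,Arablouei2014,Yu2019}. Building on the treatment of a single filter in~\cite{Eweda2020}, Gao, Chen and Richard~\cite{Gao2021} derived a model of the whole learning curve for cyclostationary colored inputs, and found close agreement with simulations. These analyses replace the sample correlation matrix, or its inverse, by a deterministic matrix. For a single filter this approximation can be avoided~\cite{Guo1993}. It can also be avoided for networks whose nodes exchange their information matrices as well as their estimates~\cite{Xie2021,Gan2023}. When only estimates are exchanged and there is no forgetting, Liu and Li~\cite{Liu2018} characterized convergence for scalar parameters, and constructed deterministic vector regressors that make the mean-square error unbounded. Power-law tails are known for decentralized stochastic gradient recursions~\cite{Gurbuzbalaban2022}. For stable linear stochastic approximation with bounded independent data, however, any given moment becomes bounded when the step size is small enough~\cite{Durmus2021}.

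To our knowledge, it has not been proved that DRLS with forgetting has a bounded mean-square error for vector Gaussian inputs, even white ones. We prove this and determine which other moments are bounded. The answer is governed by the girth $g$ of the network. For inputs that satisfy the Gaussian assumption A1 below, with no independence in time or space, we obtain three results.
\begin{itemize}
\item If the deterministic model is exponentially stable (assumption A2), each moment of order $p\le g$ is bounded for forgetting factors $\lambda$ close enough to one (Theorem~1). The endpoint $p=g$ is included. This is essential, since undirected networks have $g=2$.
\item Under A2, with a nonzero initial error and a regularization of order $(1-\lambda)^{-1}$, the learning curve of~\cite{Gao2021} has a relative error $O((1-\lambda)^c)$ for some $c>0$, uniformly in time (Theorem~2).
\item If the filter length is at least three, each moment of order $p>g$ diverges for every $\lambda\in(0,1)$. For $\lambda$ close to one it grows like $\lambda^{-(p-g)n^2/4+o(n^2)}$ (Theorem~3).
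\end{itemize}
The mechanism is as follows. Keeping an eigenvalue of a node's correlation matrix at a small level $1/q$ costs a factor of order $q^{-1/2}$ in probability at each iteration. In return, that node can amplify an error by a factor of order $q^{1/2}$, but only once per visit, and an error needs $g$ iterations to leave a node and come back. Gain and cost balance at $p=g$. Section~\ref{sec:cyclo} verifies A2 for the inputs of~\cite{Gao2021} when the powers of the combination matrix converge, and shows that A2 can fail otherwise.

\section{Preliminaries and DRLS Algorithm}

\subsection{Distributed system model}

At time $n\ge1$, node $k\in\{1,\ldots,K\}$ observes a regressor $\vx_{k,n}\in\R^L$ and
\begin{equation}
d_{k,n}=\vx_{k,n}^\top\vw^\star+z_{k,n}.
\end{equation}
The noises $z_{k,n}$ are zero-mean Gaussian with variances $\sigma_{z,k}^2>0$, and are independent of each other and of the inputs. We treat two input structures.
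\begin{itemize}
\item[(V)] Vector inputs. The \emph{input samples} are the entries of all the $\vx_{k,n}$.
\item[(D)] Tapped delay lines, $\vx_{k,n}=[x_k(n),\ldots,x_k(n-L+1)]^\top$. The \emph{input samples} are the scalars $x_k(n)$.
\end{itemize}

\textbf{A1.} The input samples are zero-mean and jointly Gaussian. For some $r\ge1$, the covariance matrix of every finite set of distinct samples has its eigenvalues in $[1/r,r]$.

\smallskip
In particular, $\mR_{k,n}=\E\{\vx_{k,n}\vx_{k,n}^\top\}$ has its eigenvalues in $[1/r,r]$. Assumption A1 covers the cyclostationary model of~\cite{Eweda2020,Gao2021}, which is case (D) with
\begin{equation}\label{eq:cyclo}
x_k(n)=\sigma_k(n)\,u_k(n),\qquad 0<\sigma_-\le\sigma_k(n)\le\sigma_+ .
\end{equation}
Here the $\sigma_k$ are deterministic with period $T$, and the $u_k$ are independent stationary Gaussian sequences whose spectral densities we take to be bounded above and away from zero.

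\subsection{Diffusion RLS algorithm}

Let $\lambda\in(0,1)$ and $\delta>0$, and let $\mA=[a_{\ell k}]$ be left-stochastic. Starting from $\vw_{k,0}=\bs0$ and $\mPhi_{k,0}=\delta\mI$, the adapt-then-combine DRLS algorithm is
\begin{align}
\mPhi_{k,n}&=\lambda\mPhi_{k,n-1}+\vx_{k,n}\vx_{k,n}^\top,\\
\vpsi_{k,n}&=\vw_{k,n-1}+\mPhi_{k,n}^{-1}\vx_{k,n}(d_{k,n}-\vx_{k,n}^\top\vw_{k,n-1}),\\
\vw_{k,n}&=\textstyle\sum_\ell a_{\ell k}\vpsi_{\ell,n}.
\end{align}
Draw an arc $\ell\to k$ whenever $\ell\ne k$ and $a_{\ell k}>0$. The \emph{girth} $g\ge2$ is the length of the shortest directed cycle, with $g=\infty$ if there is none. One bidirectional link gives $g=2$, a directed ring has $g=K$, and non-cooperative RLS has $g=\infty$.

\section{Transient Performance Analysis}

Put $\eps=1-\lambda$ and $\mS_{k,n}=\eps\mPhi_{k,n}$. Let $\mS_n$, $\mX_n$, $\mR_n$ and $\bs\Sigma_z$ be block diagonal with blocks $\mS_{k,n}$, $\vx_{k,n}\vx_{k,n}^\top$, $\mR_{k,n}$ and $\sigma_{z,k}^2\mI$. With $\bA=\mA^\top\otimes\mI_L$ and $\mH_n=\mS_n^{-1}\mX_n$, define
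\begin{align}
\mM_n&=\mI-\eps\mH_n=\lambda\mS_n^{-1}\mS_{n-1},\qquad
\mPi_{m,n}=\bA\mM_n\cdots\bA\mM_{m+1},\\
\mG_{m,n}&=\mPi_{m,n}\bA\,\mS_m^{-1}\diag\{\vx_{1,m},\ldots,\vx_{K,m}\},
\end{align}
with $\mPi_{n,n}=\mI$ and $\mG_{0,n}=\bs0$. The error $\tw_n=\col\{\vw_{k,n}-\vw^\star\}$ satisfies
\begin{equation}\label{eq:error}
\tw_n=\mPi_{0,n}\tw_0+\eps\sum_{m=1}^n\mG_{m,n}\vz_m,\qquad \vz_m=\col\{z_{k,m}\}.
\end{equation}

For the deterministic model, fix $s_0\in[1/r,r]$ and let $\bar\mS_n=\lambda\bar\mS_{n-1}+\eps\mR_n$ with $\bar\mS_0=s_0\mI$. Define $\bar\mH_n=\bar\mS_n^{-1}\mR_n$ and $\bar\mM_n=\mI-\eps\bar\mH_n$. Define $\bar\mPi_{m,n}$, $\bar\mG_{m,n}$ and $\bar\vw_n$ as above, with $\bar\mM$ and $\bar\mS$ in place of $\mM$ and $\mS$, and with $\bar\vw_0=\tw_0$. Since the noise is white, $\mK_n=\E\{\bar\vw_n\bar\vw_n^\top\}$ obeys
\begin{equation}\label{eq:model}
\mK_n=\bA\big(\bar\mM_n\mK_{n-1}\bar\mM_n^\top+\eps^2\bar\mS_n^{-1}\bs\Sigma_z\mR_n\bar\mS_n^{-1}\big)\bA^\top .
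\end{equation}
We call the initialization \emph{matched} if $\eps\delta=s_0$. In that case $\bar\mS_n=\E\{\mS_n\}$, and~\eqref{eq:model} is the transient model of~\cite{Gao2021}.

We write $|\cdot|$ for the Euclidean norm, and $|\vx_t|^2=\sum_k|\vx_{k,t}|^2$. Vectors partitioned by node carry the norm $\|\vw\|=\max_k|\vw_k|$. Matrices acting on them carry the induced norm, so that $\|\bA\|=1$. Other matrices carry the spectral norm. Finally, $\|\cdot\|_{L^p}=(\E\|\cdot\|^p)^{1/p}$.

\smallskip
\textbf{A2.} There are $\Gamma\ge1$ and $\gamma>0$ such that $\|\bar\mPi_{m,n}\|\le\Gamma e^{-\gamma\eps(n-m)}$ for all $0\le m\le n$.

\smallskip
The positive constants $c$, $C$ and $\eps_0$ may depend on $K,L,\mA,r,\Gamma,\gamma,p,\sigma_{z,k}$ and $\vw^\star$. Unless stated otherwise, they do not depend on $\eps$, on time, or in any other way on the law of the inputs. The constants $c$ and $C$ may change from line to line. In Sections~\ref{sec:prod} to~\ref{sec:ms} we assume A1 and $\eps\le\eps_0$, with $\eps_0$ small enough.

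\subsection{Products of transition matrices}\label{sec:prod}

At $p=g$ there is no spare integrability, so H\"older's inequality cannot be used on the event where correlation matrices are nearly singular. We use the following standard change of measure instead.

\stmt{Lemma 1} (Gaussian tilting) Let $\vxi$ be a finite vector of distinct input samples, and let $\mB$ be symmetric with $\|\mB\|\le1/(4r)$. Then
\begin{equation}
\log\E\, e^{\vxi^\top\mB\vxi}\le\E\{\vxi^\top\mB\vxi\}+2r^2\|\mB\|_F^2 .
\end{equation}
The law whose density with respect to $\Prob$ is proportional to $e^{\vxi^\top\mB\vxi}$ is zero-mean Gaussian with covariance $\succeq\mI/(2r)$.

\pf Let $\bs C$ be the covariance of $\vxi$. The eigenvalues $\mu_i$ of $\bs C^{1/2}\mB\bs C^{1/2}$ satisfy $|\mu_i|\le1/4$. The left side equals $-\frac12\sum\log(1-2\mu_i)\le\sum(\mu_i+2\mu_i^2)$. The new precision matrix $\bs C^{-1}-2\mB$ is positive definite and $\preceq2r\mI$. \epf

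We call a zero-mean Gaussian law with covariance $\succeq\mI/(2r)$ \emph{admissible}, and write $\E'$ for expectation under such a law. Order the samples by time and then by node. Let $\mathcal F_{k,t}$ be generated by the samples that precede the new samples of node $k$ at time $t$. Under an admissible law, these new samples have conditional covariance $\succeq\mI/(2r)$ given $\mathcal F_{k,t}$, because Schur complements preserve this bound.

The girth enters through a deterministic inequality. Put $\nu=\sqrt\eps$ and $q_{k,t}=\|\mS_{k,t}^{-1}\|$, and note that $q_{k,t}\le q_{k,t-1}/\lambda$.

\stmt{Lemma 2} (Girth inequality) Let $p\le g$ be a positive integer with $\lambda^{-p}\le2$. For $m<n$,
\begin{equation}\label{eq:girth}
\|\mPi_{m,n}\|^p\le\prod_{k=1}^K\Big[(1+2\nu q_{k,m})^{p/2}\prod_{t=m+1}^n(1+2\nu q_{k,t-1})^{1/2}\,e^{p\nu|\vx_{k,t}|^2/2}\Big].
\end{equation}

\pf Expand the product over walks $k_{m+1},\ldots,k_n$ that follow arcs or remain in place. For each output node, the weights of the walks are nonnegative and sum to one. It therefore suffices to bound $\|\mM_{k_n,n}\cdots\mM_{k_{m+1},m+1}\|^p$ for one walk, where $\mM_{k,t}$ is the $k$th block of $\mM_t$.

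Cut the walk into maximal stays. Over a stay $(s,t]$ at node $k$, the product telescopes to
\[
\lambda^{t-s}\mS_{k,t}^{-1}\mS_{k,s}=\mI-\mS_{k,t}^{-1}\bs W,\qquad
\bs W=\eps\sum_{i=s+1}^t\lambda^{t-i}\vx_{k,i}\vx_{k,i}^\top\preceq\mS_{k,t}.
\]
Since $\|\mS_{k,t}^{-1/2}\bs W^{1/2}\|\le1$, its norm is at most $1+(q_{k,t}\tr\bs W)^{1/2}$. By $1+\sqrt{ab}\le\sqrt{(1+a)(1+b)}$, this is at most
\[
(1+\nu q_{k,t})^{1/2}\exp\Big(\frac\nu2\sum_{i=s+1}^t|\vx_{k,i}|^2\Big).
\]
Two stays at the same node end at least $g\ge p$ instants apart, since the walk contains a cycle between them. If $t\ge m+p$, use $(1+\nu q_{k,t})^{p/2}\le\prod_{i=t-p}^{t-1}(1+2\nu q_{k,i})^{1/2}$. These windows are disjoint for different stays at node $k$. At most one stay at node $k$ has $t<m+p$, and for it $q_{k,t}\le2q_{k,m}$. \epf

We must now control the product of the factors $(1+2\nu q_{k,t-1})^{1/2}$. Fix a node and drop its index. Given an interval $J=(s,s']$ and $\alpha>0$, restart the recursion by setting
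\[
\mS^\circ_s=\alpha\mI,\qquad \mS^\circ_t=\lambda\mS^\circ_{t-1}+\eps\vx_t\vx_t^\top .
\]
Define $q_t^\circ=\|(\mS_t^\circ)^{-1}\|$, $\mY_t=(\lambda\mS^\circ_{t-1})^{-1}$ and $\theta_t=\eps\vx_t^\top\mY_t\vx_t$. If $\mS_s\succeq\alpha\mI$, then $q_t\le q_t^\circ$ for $t\ge s$.

In case (D) only the first entry of $\vx_t$ is new. We therefore put $\hat q_t=[(\mS_t^\circ)^{-1}]_{11}$ in case (D), and $\hat q_t=q_t^\circ$ in case (V). The next lemma compares $\hat q_t$ with $q_t^\circ$. Its proof adapts the root-location arguments of linear prediction~\cite{Stoica1987}.

\stmt{Lemma 3} (Delay lines) We have $q_s^\circ=\hat q_s$, and $q_t^\circ\le[9(1+\theta_t)]^{L-1}\hat q_t$ for $t>s$.

\pf Only case (D) with $t>s$ needs proof. Identify $\bs b\in\mathbb C^L$ with the polynomial $b(\zeta)=\sum_{i=0}^{L-1}b_i\zeta^i$. Let $\|b\|_t^2=\bs b^*\mS_t^\circ\bs b$ and $\varrho=(1+\theta_t)^{1/2}$. If $\deg b\le L-2$, the shift structure and $\mS_t^\circ\preceq\varrho^2\lambda\mS^\circ_{t-1}$ give
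\[
\|\zeta b\|_t^2\ge\lambda\|b\|_{t-1}^2\ge\varrho^{-2}\|b\|_t^2 .
\]
Hence $\|(\zeta-\zeta_0)b\|_t\ge\|b\|_t/(2\varrho)$ whenever $|\zeta_0|\le1/(2\varrho)$.

Let $v$ be a unit eigenvector with $\|v\|_t^2=1/q_t^\circ$. Divide out its $j$ roots of modulus at most $1/(2\varrho)$, and call the quotient $b$. Then $\|b\|_t\le(2\varrho)^j\|v\|_t$. The $\ell^1$ norm of the coefficients is submultiplicative, so
\[
1\le|v|_1\le(3/2)^j|b|_1\le(3/2)^j(3\varrho)^{L-1-j}|b_0|.
\]
By the Cauchy--Schwarz inequality, $|b_0|\le\hat q_t^{1/2}\|b\|_t$. Together these give $1\le(3\varrho)^{L-1}(\hat q_t/q_t^\circ)^{1/2}$. \epf

\stmt{Lemma 4} (Critical product) There are positive random variables $Z_{k,t}$, $t\in J$, each determined by the inputs of node $k$ up to time $t$, such that $\E'\{Z_{k,t}\,|\,\mathcal F_{k,t}\}\le1$ under every admissible law, and
\begin{equation}\label{eq:critical}
\prod_{t\in J}(1+2\nu q^\circ_{t-1})^{1/2}\le
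\exp\Big\{C\eps^{1/8}\Big(|J|+\frac1{\alpha\eps}+\sum_{t\in J}|\vx_{k,t}|^2\Big)\Big\}\prod_{t\in J}Z_{k,t}.
\end{equation}
The constants $C$ and $\eps_0$ depend only on $L$ and $r$.

\pf We use the potential $V(\mS)=\log\det(\mI+\nu\mS^{-1})\ge0$ and the increasing convex function $f(y)=\nu y^2/(1+\nu y)$. Define
\[
\theta_t'=\eps\vx_t^\top(\lambda\mS^\circ_{t-1}+\nu\mI)^{-1}\vx_t\le\nu|\vx_t|^2,\qquad
y_t=\vx_t^\top f(\mY_t)\vx_t,\qquad
\rho_t=\frac{1+\theta_t}{1+\theta_t'}=1+\frac{\eps y_t}{1+\theta_t'} .
\]
The determinant formula for rank-one updates gives $V(\mS_t^\circ)=V(\lambda\mS^\circ_{t-1})-\log\rho_t$. Working eigenvalue by eigenvalue,
\[
V(\lambda\mS^\circ_{t-1})-V(\mS^\circ_{t-1})\le2\eps L\min(1,\nu q^\circ_{t-1}).
\]
Sum over $J$, use $V\ge0$ and $V(\alpha\mI)\le L\nu/\alpha$, and multiply by $2/\eps$. With $\phi(y)=(1+2\nu y)^{1/2}e^{4L\min(1,\nu y)}$, this yields
\begin{equation}\label{eq:potential}
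\prod_{t\in J}(1+2\nu q^\circ_{t-1})^{1/2}\le e^{2L\nu/(\alpha\eps)}\prod_{t\in J}\phi(q^\circ_{t-1})\,\rho_t^{-2/\eps}.
\end{equation}

We use the two halves of $\rho_t^{-2/\eps}$ separately. The function $\phi$ is increasing, and $\phi(\kappa y)\le\kappa^{4L+1/2}\phi(y)$ for $\kappa\ge1$. If $\eps\le1/(5L^2)$, Lemma~3 therefore gives, for $t>s$,
\[
\phi(q_t^\circ)\le(1+\theta_t)^{5L^2}\phi(9^{L-1}\hat q_t)\le\rho_t^{1/\eps}e^{5L^2\nu|\vx_t|^2}\phi(9^{L-1}\hat q_t).
\]
For the other half, Bernoulli's inequality gives
\[
\rho_t^{-1/\eps}\le\frac{1+\theta_t'}{1+y_t}\le\frac{e^{\nu|\vx_t|^2}}{1+y_t}.
\]
So the last product in~\eqref{eq:potential} is at most $\prod_{t\in J}e^{6L^2\nu|\vx_t|^2}\widehat Z_t$, where $\widehat Z_t=\phi(9^{L-1}\hat q_{t-1})/(1+y_t)$.

Given $\mathcal F_{k,t}$, we have $y_t\ge f(\hat q_{t-1})\omega_t^2$ for a conditionally Gaussian variable $\omega_t$ of variance at least $1/(2r)$. In case (V), take the projection of $\vx_t$ on a top eigenvector of $\mY_t$. In case (D), complete the square in the first entry of $\vx_t$, and note that $[f(\mY_t)]_{11}\ge f([\mY_t]_{11})\ge f(\hat q_{t-1})$ by Jensen's inequality. Bounding the density of $\omega_t$ by its maximum gives
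\[
\E'\{\widehat Z_t\,|\,\mathcal F_{k,t}\}\le\phi(9^{L-1}\hat q)\min\big\{1,(\pi r/f(\hat q))^{1/2}\big\},\qquad \hat q=\hat q_{t-1}.
\]
If $\nu\hat q\le\nu^{1/4}$, the right side is at most $e^{C\nu^{1/4}}$. Otherwise it is at most
\[
C\Big(\frac{1+\nu\hat q}{f(\hat q)}\Big)^{1/2}=C\nu^{1/2}\Big(1+\frac1{\nu\hat q}\Big)\le2C\nu^{1/4}.
\]
Take $Z_{k,t}=e^{-C\nu^{1/4}}\widehat Z_t$ with $C$ large enough, and recall that $\nu^{1/4}=\eps^{1/8}$. \epf

By successive conditioning, a product of such variables over all nodes and over disjoint deterministic intervals has expectation at most one under every admissible law.

\subsection{Comparison with the deterministic model}

We now cut time into blocks of the order of the memory length, as is usual for tracking algorithms~\cite{Guo1995}. Averaging controls most blocks, and Lemmas~2 and~4 control the others.

\stmt{Proposition 1} Assume A1 and A2, and let $p$ be an integer with $2\le p\le g$. For $\eps\le\eps_0$, matched initialization and $0\le m\le n$,
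\begin{equation}\label{eq:compare}
\|\mPi_{m,n}-\bar\mPi_{m,n}\|_{L^p}+\|\mG_{m,n}-\bar\mG_{m,n}\|_{L^p}\le C\sqrt\eps\log(1/\eps)\,e^{-c\eps(n-m)}.
\end{equation}
For arbitrary $\delta>0$, the same bound holds with $C$ replaced by a finite constant that also depends on $\eps$ and $\delta$.

\pf We treat matched initialization first.

\emph{Step 1: Blocks.} Fix $\tau\ge1$ with $\Gamma e^{-\gamma\tau}\le1/8$, and let $N=\lceil\tau/\eps\rceil$. Then $c\le\lambda^N\le1/2$. Block $b\ge1$ is the interval $I_b=((b-1)N,bN]$. Let $\eta_b$ be the largest norm, over $(b-1)N\le s<t\le bN$, of the matrices
\begin{equation}\label{eq:forms}
\eps\sum_{i=s+1}^t\lambda^{t-i}(\mX_i-\mR_i),\qquad
\eps\sum_{i=s+1}^t\bar\mPi_{i,t}\bA\bar\mS_i^{-1}(\mX_i-\mR_i)\bar\mPi_{s,i-1}.
\end{equation}
Their entries are centered quadratic forms in the samples. Thus
\begin{equation}\label{eq:family}
\eta_b\le\eps\max_{\mB\in\mathcal B_b}\big(\vxi^\top\mB\vxi-\E\{\vxi^\top\mB\vxi\}\big)
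\end{equation}
for a deterministic family $\mathcal B_b$ of at most $CN^2$ symmetric matrices. Each of these has norm at most $C$ and is supported on the at most $CN$ samples that enter block $b$. Lemma~1, applied to $\sqrt\eps\,\mB$, gives $\E\,e^{\eta_b/\sqrt\eps}\le CN^2$.

Let $D_b=\|\mS_{bN}-\bar\mS_{bN}\|$. Then $D_0=0$ and
\begin{equation}\label{eq:D}
D_b\le\tfrac12D_{b-1}+\eta_b,\qquad \|\mS_t-\bar\mS_t\|\le D_{b-1}+\eta_b\quad(t\in I_b).
\end{equation}
By convexity, $\E\,e^{D_b/(2\sqrt\eps)}\le CN^2$. Hence, for each fixed $h\ge1$ and small $\eps$,
\begin{equation}\label{eq:moments}
\|\eta_b\|_{L^h}+\|D_b\|_{L^h}\le C\sqrt\eps\log(1/\eps),\qquad \E\,e^{hD_b}\le C.
\end{equation}

\emph{Step 2: Regular blocks.} Fix $\eta\le1/(4r)$, to be chosen below. Call block $b$ \emph{typical} if $\eta_b\le\eta$, and declare block $0$ typical. At the end of a typical block, $\mS_{bN}\succeq\alpha\mI$ with $\alpha=1/(4r)$, whatever the earlier data. Within a typical block, $\eps\sum_t|\vx_t|^2\le C$. Call block $b$ \emph{regular} if both $b-1$ and $b$ are typical. Within a regular block, $\|\mS_t^{-1}\|$, $\eps\sum_t\|\mH_t\|$ and all partial products $\|\mPi_{s,t}\|$ are at most $C$.

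Write
\[
\bs\Delta_i=\mH_i-\bar\mH_i=\bar\mS_i^{-1}(\mX_i-\mR_i)+(\mS_i^{-1}-\bar\mS_i^{-1})\mX_i,\qquad
\bs F_{s,t}=\eps\sum_{i=s+1}^t\bar\mPi_{i,t}\bA\bs\Delta_i\bar\mPi_{s,i-1}.
\]
Substituting the identity $\mPi_{s,t}-\bar\mPi_{s,t}=-\eps\sum_{i=s+1}^t\mPi_{i,t}\bA\bs\Delta_i\bar\mPi_{s,i-1}$ into itself gives
\[
\mPi_{s,t}-\bar\mPi_{s,t}=-\bs F_{s,t}+\eps\sum_{i=s+1}^t\mPi_{i,t}\bA\bs\Delta_i\bs F_{s,i-1}.
\]
Within a regular block, \eqref{eq:forms} and~\eqref{eq:D} give $\|\bs F_{s,t}\|\le C(\eta_b+D_{b-1})$. Therefore
\begin{equation}\label{eq:regular}
\|\mPi_{s,t}-\bar\mPi_{s,t}\|\le C_1(\eta_b+D_{b-1}),\qquad (b-1)N\le s\le t\le bN,
\end{equation}
with $C_1$ independent of $\eta$. We choose $\eta=\min\{1/(4r),1/(24C_1)\}$.

Now fix $m\le n$. Let $b_0$ and $b_1$ be the blocks containing $m$ and $n$, with time $0$ assigned to block $1$, and put $j=b_1-b_0$. Let $b_*$ be the last typical block before $b_0$. Let $U$ be the set of atypical blocks in $(b_*,b_1]$, and put $\mu=|U|$. At most $2\mu$ blocks of $(b_*,b_1]$ are irregular, and $U$ determines which ones.

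By~\eqref{eq:D}, for $b_0-1\le b\le b_1$ we have $D_b\le2\eta+D_b'$, where
\[
D_b'=2^{b_0-1-b}D_{b_0-1}+\sum_{a\in U,\ b_0\le a\le b}2^{a-b}\eta_a,\qquad
\sum_bD_b'\le2D_{b_0-1}+2\sum_{a\in U}\eta_a .
\]
By A2 and~\eqref{eq:regular}, the product over a complete regular block has norm at most
\[
\tfrac18+C_1(3\eta+D_{b-1}')\le\tfrac14e^{4C_1D_{b-1}'}.
\]
The norms of the factors of $\mPi_{m,n}$ that belong to regular blocks thus multiply to at most
\begin{equation}\label{eq:regprod}
C^{1+\mu}\,4^{-j}\exp\Big(CD_{b_0-1}+C\sum_{a\in U}\eta_a\Big).
\end{equation}

\emph{Step 3: The event $U=\emptyset$.} All blocks from $b_0$ to $b_1$ are then regular. Replacing them one at a time by their deterministic counterparts, and using~\eqref{eq:regular}, gives
\[
\|\mPi_{m,n}-\bar\mPi_{m,n}\|\le C4^{-j}e^{CD_{b_0-1}}\sum_{b=b_0}^{b_1}(\eta_b+D_{b-1}).
\]
Since $\|\mS_m^{-1}-\bar\mS_m^{-1}\|\le C(\eta_{b_0}+D_{b_0-1})$, the same bound multiplied by $|\vx_m|$ holds for $\mG_{m,n}-\bar\mG_{m,n}$. By H\"older's inequality and~\eqref{eq:moments}, this event contributes at most $C2^{-j}\sqrt\eps\log(1/\eps)$ to the left side of~\eqref{eq:compare}.

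\emph{Step 4: The event that $U$ equals a given nonempty set.} The irregular blocks form at most $\mu$ maximal intervals $J$, of total length at most $2\mu N$. Each interval starts at the end of a typical block, where $\mS_t\succeq\alpha\mI$. In particular, $q_{k,t}\le\lambda^{-|J|}/\alpha$ throughout $J$.

Apply Lemma~2 to each $J\cap(m,n]$. Enlarge the product over $t$ to all of $J$, which is allowed because its factors are at least one, and apply Lemma~4. The prefactors in~\eqref{eq:girth} multiply to at most $C^\mu$, and $q_{k,m}\le C^\mu$ as well. Combine this with~\eqref{eq:regprod} and with the elementary bounds
\[
\eta_a\le C+C\eps\sum_{t\in I_a}|\vx_t|^2,\qquad
D_b\le C+\eps\sum_{t\le bN}\lambda^{bN-t}|\vx_t|^2,\qquad
(1+|\vx_m|)^p\le C\eps^{-p/2}e^{\eps|\vx_m|^2}.
\]
For $\Theta=\|\mPi_{m,n}\|+\|\mG_{m,n}\|$ we obtain
\begin{equation}\label{eq:path}
\Theta^p\le4^{-pj}\exp\big(C\eps^{1/8}N\mu+\vxi^\top\mQ\vxi\big)\prod_{k}\prod_{J}\prod_{t\in J}Z_{k,t}.
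\end{equation}
Here $\mQ\succeq\bs0$ is deterministic once $U$ is given, with $\|\mQ\|\le C\eps^{1/8}$ and $\tr\,\mQ\le C\eps^{1/8}N\mu$. The factor $C^\mu\eps^{-p/2}$ has been absorbed, since $\eps^{1/8}N\ge\eps^{-7/8}$. By A2, the deterministic-model counterpart $\bar\Theta=\|\bar\mPi_{m,n}\|+\|\bar\mG_{m,n}\|$ obeys~\eqref{eq:path} without the variables $Z_{k,t}$.

By~\eqref{eq:family}, for any $\beta>0$ the indicator of the event is at most
\[
\sum_{\mB}\exp\big\{\beta\big(\vxi^\top\mB\vxi-\E\{\vxi^\top\mB\vxi\}-\eta\mu/\eps\big)\big\}.
\]
The sum runs over the at most $(CN^2)^\mu$ matrices $\mB=\sum_{a\in U}\mB_a$ with $\mB_a\in\mathcal B_a$. Each sample enters at most two blocks, so $\|\mB\|\le C$ and $\|\mB\|_F^2\le CN\mu$.

Apply Lemma~1 to $\mQ+\beta\mB$, noting that $\|\mQ\|_F^2\le\|\mQ\|\tr\,\mQ$. Under the tilted law, the product of the $Z_{k,t}$ has expectation at most one. The expectation of $\Theta^p+\bar\Theta^p$ on the event is therefore at most
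\[
2\cdot4^{-pj}(CN^2)^\mu\exp\big\{(C\eps^{1/8}+C\beta^2-\beta\eta)\mu/\eps\big\}\le4^{-pj}\omega^{2\mu},\qquad \omega=e^{-c/\eps},
\]
where we first choose $\beta$ small and then $\eps_0$ small.

\emph{Step 5: Summation.} Every possible $U$ is the union of an interval ending at $b_0-1$, possibly empty, and a subset of $[b_0,b_1]$. Hence
\[
\sum_{U\ne\emptyset}\omega^{2|U|}\le\frac{\omega(1+\omega)^{j+1}}{1-\omega}\le C\omega2^j .
\]
The event $U\ne\emptyset$ thus contributes at most $C\omega^{1/p}2^{-j}$ to the left side of~\eqref{eq:compare}. Since $j\ge(n-m)/N-1$, this proves~\eqref{eq:compare}.

For arbitrary $\delta$ there are two changes. First, $D_0=|\eps\delta-s_0|$ adds at most a deterministic constant to each $D_b$. Second, when $b_*=0$ we count block $1$ as irregular, and use $\alpha=\eps\delta$ for the interval that starts at time $0$. Then~\eqref{eq:path} holds with $\mu+1$ in place of $\mu$, also when $U=\emptyset$, up to a factor that depends on $\eps$ and $\delta$. The bounds on $\mQ$ do not depend on $\delta$. Steps 3 to 5 therefore apply with the same $\eps_0$, and each estimate changes by a factor that is independent of $m$, $n$ and $U$. \epf

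\subsection{Mean and mean-square weight error analysis}\label{sec:ms}

Given the inputs, the noise term in~\eqref{eq:error} is Gaussian. For $p\ge2$ and matrices $\bs T_m$ that depend only on the inputs, equivalence of Gaussian moments and Minkowski's inequality give
\begin{equation}\label{eq:noise}
\Big\|\sum_m\bs T_m\vz_m\Big\|_{L^p}\le C\Big(\sum_m\|\bs T_m\|_{L^p}^2\Big)^{1/2}.
\end{equation}

\stmt{Theorem 1} (Stability up to the girth) Assume A1 and A2, and let $p$ be an integer with $2\le p\le g$. For $1-\lambda\le\eps_0$ and every $\delta>0$, $\E\{\tw_n\}$ tends to zero exponentially fast and
\begin{equation}
\sup_n\E\|\tw_n\|^p<\infty .
\end{equation}
In particular, the case $p=2$ applies to every network topology.

\pf By A2 and Proposition~1, the $L^p$ norms of $\mPi_{m,n}$ and $\mG_{m,n}$ decay exponentially in $n-m$, uniformly in $m$. Apply~\eqref{eq:noise} to~\eqref{eq:error}, and note that $\E\{\tw_n\}=\E\{\mPi_{0,n}\}\tw_0$. \epf

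We next compare the true network mean-square deviation $\MSD_n=\E|\tw_n|^2/K$ with the prediction $\overline{\MSD}_n=\tr\{\mK_n\}/K$ of~\eqref{eq:model}.

\stmt{Theorem 2} (Accuracy of the transient model) Under the assumptions of Theorem~1 and with matched initialization, for all $n\ge0$,
\begin{equation}\label{eq:coupling}
\|\tw_n-\bar\vw_n\|_{L^p}\le C\sqrt\eps\log(1/\eps)\big(e^{-c\eps n}+\sqrt\eps\big).
\end{equation}
If moreover $\vw^\star\ne\bs0$, then
\begin{equation}\label{eq:ratio}
\sup_{n\ge0}\Big|\frac{\MSD_n}{\overline{\MSD}_n}-1\Big|\le C(1-\lambda)^c .
\end{equation}

\pf Inequality~\eqref{eq:coupling} follows from~\eqref{eq:error}, \eqref{eq:compare} and~\eqref{eq:noise}. For~\eqref{eq:ratio} we need a lower bound on the model.

The powers of $\bA$ are bounded. We can therefore split $\R^{KL}$ into two invariant subspaces, with norms in which $\bA$ is an isometry on the first and contracts by some $\varrho<1$ on the second. The first contains every vector $\bs1\otimes\vv$. Suppose the components of a vector have norms $y_1\ge y_0$. After multiplication by $\bA\bar\mM_t$, these norms are at least $(1-C\eps)y_1$ and at most $(\varrho+C\eps)y_1$, respectively. For small $\eps$ their order is preserved. By induction,
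\[
|\bar\mPi_{m,n}(\bs1\otimes\vv)|\ge c\,e^{-C_2\eps(n-m)}|\vv|.
\]
Now $\tw_0=-\bs1\otimes\vw^\star$, $\bA(\bs1\otimes\vv)=\bs1\otimes\vv$, and $\bar\mS_m^{-1}\bs\Sigma_z\mR_m\bar\mS_m^{-1}\succeq c\mI$. Iterating~\eqref{eq:model} gives
\[
\overline{\MSD}_n\ge c\,e^{-2C_2\eps n}+c\,\eps^2\sum_{m=1}^ne^{-2C_2\eps(n-m)}\ge c\max\{e^{-2C_2\eps n},\eps\}.
\]
Choose $\vartheta\in(0,1)$ such that $\vartheta C_2$ is at most the constant $c$ in~\eqref{eq:coupling}. Then $\overline{\MSD}_n^{1/2}$ is at least $c\sqrt\eps$, and also at least $c\,e^{-\vartheta C_2\eps n}\eps^{(1-\vartheta)/2}$. Dividing~\eqref{eq:coupling} by these bounds gives
\[
\big|(\MSD_n/\overline{\MSD}_n)^{1/2}-1\big|\le C\eps^{\vartheta/2}\log(1/\eps),
\]
which implies~\eqref{eq:ratio}. \epf

\subsection{Higher-order weight error analysis}

The approximating process $\bar\vw_n$ has bounded moments of every order under A2. The algorithm does not. In this subsection, $c$ and $C$ may also depend on $\lambda$ and $\delta$, and A2 is not needed.

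\stmt{Theorem 3} (Divergence beyond the girth) Assume A1 and $g<\infty$. Suppose that $L\ge3$, or that $L=2$ and $g$ is even. For every $\lambda\in(0,1)$ and $\delta>0$ there is $h_0$ such that, for all integers $n\ge h\ge h_0$,
\begin{equation}\label{eq:tail}
\Prob\big\{\|\tw_n\|\ge\lambda^{-h^2/4}e^{-Ch\log h}\big\}\ge\lambda^{gh^2/4}e^{-Ch}.
\end{equation}
Consequently, for every real $p>g$,
\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}\frac{\log\E\|\tw_n\|^p}{n^2}\ge\frac{p-g}{4}\log\frac1\lambda .
\end{equation}
If $1-\lambda\le\eps_0$, with $\eps_0$ independent of $p$, the limit exists and equality holds.

\pf Number the nodes so that $1\to2\to\cdots\to g\to1$ is a shortest cycle, and read indices on it modulo $g$. Such a cycle has no chord. So the only cycle nodes that can feed the cycle node $k$ are $k-1$ and $k$ itself. For $\vx\in\R^L$, let $\vx'$ denote its last $L-1$ entries.

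\emph{Step 1: Reference inputs.} Choose $\vv_1,\ldots,\vv_g\in\R^L$ with first entry $1$ and $\vv_k\ne\vv_{k-1}$, each being the coefficient vector of a polynomial with $L-1$ distinct roots that are roots of unity. For $L\ge3$ there are infinitely many such vectors. For $L=2$ we alternate $[1,1]^\top$ and $[1,-1]^\top$.

Every delay-line sequence $\hat\vx_{k,t}$ with $\vv_k^\top\hat\vx_{k,t}=0$ for all $t$ is periodic. We choose one for which the vectors $\hat\vx_{k,t}'$ span $\R^{L-1}$ and $\vv_{k-1}^\top\hat\vx_{k,t}\ne0$ for all $t$. A generic solution has both properties. The first holds when all $L-1$ modes are present. For the second, $\hat\vx_{k,t}$ ranges over all of $\vv_k^\perp$ as the solution varies, and there are finitely many conditions by periodicity. For nodes off the cycle, let $\hat\vx_{k,t}$ be the delay-line sequence of an impulse train of period $L$.

\emph{Step 2: A rare event.} Renumber the $h$ instants ending at $n$ as $t=1,\ldots,h$. The \emph{window} consists of the samples that enter regressors at these instants, and the \emph{past} of all earlier samples. The conditional mean of the window given the past has expected squared norm at most $Ch$. By Markov's inequality, with probability at least $1/2$ this squared norm is at most $Ch$ and the exponentially weighted energy of the past is at most $C$. Fix such a past. The conditional covariance of the window has its eigenvalues in $[1/r,r]$. Hence its conditional density is at least $e^{-Ch}$ on any cube whose coordinates are bounded independently of $h$.

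For a cycle node $k$, let $\mPhi_t'$ be the lower right block of order $L-1$ of $\mPhi_{k,t}$, and put
\[
\bs b_t=(\mPhi_{k,t}\vv_k)',\qquad y_t=\vv_k^\top\vx_{k,t},\qquad \hat y_t=\vx_{k,t}'^\top(\mPhi_{t-1}')^{-1}\bs b_{t-1}.
\]
For a small constant $\kappa>0$, require at all cycle nodes and for $1\le t\le h$ that
\begin{equation}\label{eq:event}
|y_t|\le\kappa\lambda^{t/2},\qquad |y_t-\hat y_t|\ge\tfrac12\kappa\lambda^{t/2}.
\end{equation}
We regard~\eqref{eq:event} as a constraint on the first entry of $\vx_{k,t}$. This entry has coefficient $1$ in $y_t$ and does not affect $\hat y_t$, so it may range over a set of length at least $\kappa\lambda^{t/2}$. Require all other window samples to lie within $\kappa$ of their reference values.

On this event, $|\vx_{k,t}-\hat\vx_{k,t}|\le C\kappa$ with $C$ independent of $\kappa$ and $h$. This is immediate in case (V). In case (D) it holds because the recurrence defined by $\vv_k$ has bounded solutions and $\sum_t\lambda^{t/2}<\infty$. Integrating one sample at a time shows that the event has probability at least $\lambda^{gh^2/4}e^{-Ch}$.

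\emph{Step 3: The gain vectors.} On the event, $\mPhi_{k,t}\preceq C\mI$ for $0\le t\le h$. Take $\kappa$ small. For $t$ larger than a constant, we then have $\mPhi_{k,t}\succeq c\mI$ off the cycle, and $\mPhi_{t-1}',\mPhi_t'\succeq c\mI$ and $|\vv_{k-1}^\top\vx_{k,t}|\ge c$ on it.

At a cycle node, put
\[
\bs a_t=\vv_k-\col\{0,(\mPhi_t')^{-1}\bs b_t\},\qquad
F_t=\vv_k^\top\mPhi_{k,t}\vv_k-\bs b_t^\top(\mPhi_t')^{-1}\bs b_t>0 .
\]
Block inversion and the matrix inversion lemma give
\[
\mPhi_{k,t}^{-1}\vx_{k,t}=\col\{0,(\mPhi_t')^{-1}\vx_{k,t}'\}+\chi_{k,t}\bs a_t,\qquad
\chi_{k,t}=\frac{\bs a_t^\top\vx_{k,t}}{F_t},\qquad
\bs a_t^\top\vx_{k,t}=\frac{y_t-\hat y_t}{1+\vx_{k,t}'^\top(\lambda\mPhi_{t-1}')^{-1}\vx_{k,t}'}.
\]
By~\eqref{eq:event}, $\vv_k^\top\mPhi_{k,t}\vv_k\le Ct\lambda^t$ and $|\bs a_t^\top\vx_{k,t}|\ge c\lambda^{t/2}$. It follows that $F_t\le Ct\lambda^t$ and $|\bs b_t|^2\le Ct\lambda^t$. Also $\chi_{k,t}\,\bs a_t^\top\vx_{k,t}\le\vx_{k,t}^\top\mPhi_{k,t}^{-1}\vx_{k,t}\le1$, so $|\chi_{k,t}|\le C\lambda^{-t/2}$. Therefore
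\begin{equation}\label{eq:gain}
|\chi_{k,t}|\ge c\lambda^{-t/2}/t,\qquad |\mPhi_{k,t}^{-1}\vx_{k,t}-\chi_{k,t}\vv_k|\le C\sqrt t .
\end{equation}

\emph{Step 4: Amplification along the cycle.} Consider the response of the network to a unit noise sample at node $1$ at a fixed time $t_0$. Denote its intermediate and combined values by $\vpsi^\circ_{k,t}$ and $\vw^\circ_{k,t}$. Thus $\vpsi^\circ_{1,t_0}=\mPhi_{1,t_0}^{-1}\vx_{1,t_0}$, the other $\vpsi^\circ_{k,t_0}$ vanish, and
\[
\vw^\circ_{k,t}=\sum_\ell a_{\ell k}\vpsi^\circ_{\ell,t},\qquad
\vpsi^\circ_{k,t+1}=\vw^\circ_{k,t}-\mPhi_{k,t+1}^{-1}\vx_{k,t+1}\,e_{k,t+1},\qquad
e_{k,t+1}=\vx_{k,t+1}^\top\vw^\circ_{k,t}.
\]
Set $\beta_{1,t_0}=\chi_{1,t_0}$, and set $\beta_{k,t+1}=-\chi_{k,t+1}e_{k,t+1}$ on the cycle. All other $\beta_{k,t}$ are zero. Define $B_t=\max_k|\beta_{k,t}|$ and $E_t=\max_k|\vpsi^\circ_{k,t}-\beta_{k,t}\vv_k|$, where $\beta_{k,t}\vv_k$ is read as zero off the cycle. By~\eqref{eq:gain},
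\[
E_{t+1}\le C\sqrt t\,(B_t+E_t).
\]
Choose the cycle node $k$ for which $|\beta_{k-1,t}|=B_t$. The cycle has no chord and $|\vv_k^\top\vx_{k,t+1}|\le\kappa\lambda^{t/2}$, so
\begin{equation}\label{eq:cone}
|e_{k,t+1}|\ge(c-C\lambda^{t/2})B_t-CE_t .
\end{equation}
Fix $\kappa'>0$ small and then $t_0$ large. By~\eqref{eq:gain}, $E_{t_0}\le\kappa'B_{t_0}$. Whenever $E_t\le\kappa'B_t$, inequalities~\eqref{eq:gain} and~\eqref{eq:cone} give $B_{t+1}\ge c\lambda^{-t/2}B_t/t$, and hence $E_{t+1}\le\kappa'B_{t+1}$. At $t=h$, the argument for~\eqref{eq:cone} applies with $\hat\vx_{k,h+1}$ in place of $\vx_{k,h+1}$. It gives
\[
\|\vw_h^\circ\|\ge cB_h\ge\lambda^{-h^2/4}e^{-Ch\log h}.
\]

Given the inputs, the actual error at the end of the window is $z\vw_h^\circ+\bs\zeta$, where $z=z_{1,t_0}$ is independent of $\bs\zeta$. One of $\|\bs\zeta\pm z\vw_h^\circ\|$ is at least $|z|\,\|\vw_h^\circ\|$. By the symmetry of $z$, the error has norm at least $\sigma_{z,1}\|\vw_h^\circ\|$ with conditional probability at least $0.15$. This proves~\eqref{eq:tail}, and taking $h=n$ gives~\eqref{eq:growth}.

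\emph{Step 5: The matching upper bound.} Return to the original time origin. Since $q_{k,t}\le\lambda^{-t}/(\eps\delta)$, the bound on a single step in the proof of Lemma~2 gives
\[
\|\mPi_{m,n}\|\le C^n\lambda^{-n^2/4}\prod_{t\le n}(1+|\vx_t|).
\]
Use this for $\|\mPi_{m,n}\|^{p-g}$. For $\|\mPi_{m,n}\|^g$, use Lemma~2, and Lemma~4 with $J=(0,n]$ and $\alpha=\eps\delta$. Bound each power of $1+|\vx_t|$ by $Ce^{\eps|\vx_t|^2}$. The resulting quadratic form in the exponent has norm $O(\eps^{1/8})$, uniformly in $p$ and $\delta$. Lemma~1 then yields
\[
\E\|\mPi_{m,n}\|^p+\E\|\mG_{m,n}\|^p\le C^n\lambda^{-(p-g)n^2/4}.
\]
We conclude by~\eqref{eq:error} and~\eqref{eq:noise}. \epf

\stmt{Corollary 1} (The tail index is the girth) Assume A1, A2 and $g<\infty$, with $L\ge3$, or with $L=2$ and $g$ even. Let $1-\lambda\le\eps_0$ and $\delta>0$. For real $p>0$,
\begin{equation}
\sup_n\E\|\tw_n\|^p<\infty\quad\Longleftrightarrow\quad p\le g .
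\end{equation}
Moreover, both the lower and the upper limit in $n$ of $\Prob\{\|\tw_n\|>y\}$ equal $y^{-g+o(1)}$ as $y\to\infty$.

\pf Combine Theorem~1 for $p=g$ with Theorem~3. The upper tail bound is Markov's inequality. For the lower one, use~\eqref{eq:tail} with the least $h\ge h_0$ for which the threshold exceeds $y$. \epf

The divergence is caused by cooperation. For $\mA=\mI$, A2 holds because $\bar\mPi_{m,n}=\lambda^{n-m}\bar\mS_n^{-1}\bar\mS_m$. Theorem~1 then bounds any given moment once $\lambda$ is close to one. Adding one bidirectional link, however small its weights, makes every moment of order above two diverge when $L\ge2$. The events involved are rare, since a block is atypical with probability at most $e^{-c/\eps}$, where $c$ does not depend on $\lambda$. The divergence is therefore compatible with the simulations in~\cite{Gao2021}.

\section{Application to Cyclostationary Colored Inputs}\label{sec:cyclo}

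It remains to check A2, which involves only deterministic matrices. We assume that $\mA^j$ converges as $j\to\infty$. This holds if $\mA$ is primitive, or if all its diagonal entries are positive.

\stmt{Proposition 2} Assume A1, and suppose that $\mA^j$ converges. Then A2 holds for all sufficiently small $\eps$, with $\Gamma$ and $\gamma$ independent of $\eps$, in each of the following cases.
\begin{itemize}
\item[(i)] The matrices $\mR_{k,n}$ have a common period $T$. The constants may depend on $T$.
\item[(ii)] The inputs follow~\eqref{eq:cyclo}, and each $\sigma_k$ has total variation at most $V_0$ over a period. The constants, including the bound on $\eps$, may depend on $V_0$, $\sigma_\pm$ and the laws of the $u_k$, but not on $T$.
\end{itemize}

\pf (i) Let $\mR^{\rm av}$ be the average of $\mR_n$ over a period. Then $\bar\mS_n=\mR^{\rm av}+O(\lambda^n+\eps)$. Hence $\bar\mH_n=\mI+\bs P_n+O(\lambda^n+\eps)$, where $\bs P_n=(\mR^{\rm av})^{-1}\mR_n-\mI$ is periodic with zero mean. For a fixed multiple $N_0$ of $T$,
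\[
\bar\mPi_{m,m+N_0}=(1-N_0\eps)\bA^{N_0}-\eps\sum_{i=1}^{N_0}\bA^{N_0-i+1}\bs P_{m+i}\bA^{i-1}+O(\eps\lambda^m+\eps^2).
\]
The powers of $\bA$ converge geometrically and $\sum_i\bs P_{m+i}=\bs0$. The sum therefore has norm at most some $C_3$ independent of $N_0$. Choosing $N_0\ge C_3+2$ gives $\|\bar\mPi_{m,m+N_0}\|\le1-\eps+C\eps\lambda^m$ for small $\eps$. Multiplying these bounds and using $\eps\sum_m\lambda^m=1$ proves A2.

(ii) Fix a node, and let $\mR_u$ be the covariance of $L$ consecutive samples of $u_k$. The matrices $\bs E_n=\mR_{k,n}-\sigma_k^2(n)\mR_u$ satisfy
\[
\sum_{t=m+1}^n\|\bs E_t\|\le C\big(1+(n-m)/T\big).
\]
Let $\varsigma_0=1$ and $\varsigma_n=\lambda\varsigma_{n-1}+\eps\sigma_k^2(n)$. Summation by parts gives $\|\bar\mS_{k,n}-\varsigma_n\mR_u\|\le C(\lambda^n+\eps+1/T)$. So $\bar\mH_{k,n}$ differs from the scalar matrix $(\sigma_k^2(n)/\varsigma_n)\mI\succeq c\mI$ by at most $C(\|\bs E_n\|+\lambda^n+\eps+1/T)$. Taking the maximum over nodes and multiplying over time,
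\[
\|\bar\mPi_{m,n}\|\le C\exp\{-\eps(c-C\eps-C/T)(n-m)\}.
\]
This proves A2 for all $T$ larger than a constant. Part (i) covers the finitely many remaining periods. \epf

Case (ii) includes pulsed and sinusoidal powers that stay away from zero. For these inputs, Theorem~2 justifies the model~\eqref{eq:model} for slow, moderate and fast variations at once.

Assumption A2 does not follow from $\lambda<1$ alone, although the proof of~\cite[Thm.~1]{Gao2021} asserts convergence of the mean model for every left-stochastic matrix. Take $K=L=T=2$ and $a_{12}=a_{21}=1$. In~\eqref{eq:cyclo}, let $u_1$ and $u_2$ be unit-variance first-order autoregressive sequences with correlation factors $0.9$ and $-0.9$. Let $\sigma_1(n)$ equal $2$ for odd $n$ and $1$ for even $n$, and let $\sigma_2(n)=3-\sigma_1(n)$. One component of the error visits node $1$ at odd times and node $2$ at even times, where it meets
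\[
\mR_\pm=\begin{bmatrix}4&\pm1.8\\ \pm1.8&1\end{bmatrix},\qquad\text{with period averages}\qquad
\mR_\pm^{\rm av}=\begin{bmatrix}2.5&\pm1.8\\ \pm1.8&2.5\end{bmatrix}.
\]
As $n\to\infty$, its two-step transition matrix in the model tends to
\[
\mI-\eps\sum_\pm(\mR_\pm^{\rm av})^{-1}\mR_\pm+O(\eps^2)=\mI-\eps\Big(2\mI+\frac{7.5}{3.01}\diag\{1,-1\}\Big)+O(\eps^2).
\]
For all small $\eps$ this matrix has an eigenvalue larger than one, so A2 fails.

\section{Conclusion}

We analyzed the DRLS algorithm for Gaussian inputs without independence assumptions and without replacing its random correlation matrices. When the deterministic model is stable, the memory is long and the filter has at least three taps, the weight error has bounded moments exactly up to the girth of the network. With matched initialization, the second-order model of~\cite{Gao2021} is uniformly accurate, and over an undirected network no moment of higher order stays bounded. The threshold $\eps_0$ obtained here is not explicit. Its sharp value, and divergence for $L=2$ with odd girth, remain open.

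\end{document}
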